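# Basis Dependence and Exact Convergence Radius for the NIC Flow

Claude

*Autonomous unpublished manuscript*

***Abstract*—The subspace learned by the Oja flow is determined by the subspace from which it starts. For the flow of the novel information criterion (NIC), the basis chosen in the starting subspace matters too. This paper asks how far that choice can change the outcome. The answer is governed by one number, the norm $\sigma$ of the error covariance of the starting subspace. For almost every subspace, a principal eigenvalue can be made the largest one missed by the flow if and only if it is smaller than $\sigma$. For every subspace, some basis leads to the principal subspace if and only if no principal eigenvector is orthogonal to the start. The exact angular radius of the convergence domain follows in closed form. A sharp convergence rate, uniform in the conditioning of the basis, is also obtained.**

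***Index Terms*—Convergence domain, error covariance, novel information criterion, principal subspace, Stiefel manifold.**

## I. INTRODUCTION

The convergence domains of the classical subspace flows are described by rank conditions. The Oja flow reaches the principal subspace when the initial weights have a full-rank projection onto it [3], [4]. This has been extended to nonsymmetric matrices [5], and the stable manifolds of a related principal component flow have been described by minors [6]. Such conditions are natural for the Oja flow, because the column space of its weight matrix evolves without reference to a basis.

Miao and Hua [1] introduced a logarithmic criterion, the NIC, whose flow orthonormalizes the weights at a rate independent of the data. Liu, Yan, Sreeram, and Teo [2] proved global existence for this flow and identified two sets of initial values. Weights inside the principal subspace converge, and weights orthogonal to a principal eigenvector do not. They conjectured that the rank condition of the Oja flow settles all remaining cases, and they left the rate open. Later work has treated the discrete NIC iteration [7], the absence of spurious optima for the determinant criterion [8], and almost-everywhere convergence of another self-orthonormalizing network [9].

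Both conditions in [2], and the conjectured one, depend only on the initial subspace. The NIC flow, however, carries different bases of one subspace along different paths. This suggests a question that does not appear to have been raised: *which principal components can be lost, or recovered, merely by changing the initial basis?* It is answered here in terms of the covariance of the optimal reconstruction error. Every eigenvalue of that matrix turns out to be a Lyapunov function, which restricts the possible outcomes. A topological argument then shows that the restriction given by the largest eigenvalue is exact.

Section II states the problem, and Section III develops the required linear algebra. Section IV contains the main results, which are discussed in Section V. Two geometric facts are collected in the Appendix.

## II. PRELIMINARIES

### A. Notations

| | |
|---|---|
| $\lVert\cdot\rVert$ | Euclidean norm of a vector, spectral norm of a matrix. |
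| $A^{+}$ | Moore–Penrose inverse. |
| $\langle W\rangle$ | Column space of $W$. |
| $\mathcal D$ | Set of real $n\times r$ matrices of rank $r$, where $1\le r<n$. |
| $R$, $S$ | Covariance matrix and its inverse. |
| $\lambda_i$, $u_i$, $s_i$ | Eigenvalues of $R$, orthonormal eigenvectors, and $1/\lambda_i$. |
| $U_j$ | The matrix $[u_1,\dots,u_j]$. |
| $\theta(\mathcal V)$ | Largest principal angle between $\mathcal V$ and $\langle U_r\rangle$. |

A *basis* of an $r$-dimensional subspace $\mathcal V$ is any $W\in\mathcal D$ with $\langle W\rangle=\mathcal V$. The *compression* of a symmetric matrix to a subspace is the symmetric operator on that subspace with the same quadratic form. The *inertia* lists the numbers of negative, zero, and positive eigenvalues, in that order.

### B. Problem Formulation

Assume that

$$\lambda_1\ge\dots\ge\lambda_r>\lambda_{r+1}\ge\dots\ge\lambda_n>0 .$$

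Eigenvalues $\ge\lambda_r$ and their eigenvectors are called *principal*. The NIC flow is

$$\dot W=L(W)-W,\qquad L(W)=RW(W^TRW)^{-1}. \tag{1}$$

The following properties are taken from [2, Sec. IV].

- **P1)** For $W_0\in\mathcal D$, the solution exists for all $t\ge0$, stays in a compact subset of $\mathcal D$, and satisfies $W^TW=I+e^{-2t}(W_0^TW_0-I)$. This does not use the eigenvalue gap.
- **P2)** Equation (1) is a gradient flow. Each limit point of a trajectory is therefore an equilibrium, that is, an orthonormal basis of an $R$-invariant subspace.
- **P3)** An eigenvector of $R$ orthogonal to $\langle W_0\rangle$ stays orthogonal to $\langle W(t)\rangle$.

We say that $W_0$ *succeeds* if $\langle W(t)\rangle\to\langle U_r\rangle$, and *fails* otherwise. In the first case, $W(t)$ itself converges [2, Th. 4.3].

For a subspace $\mathcal V=\langle W\rangle$ of any dimension, with $W$ of full column rank, put

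$$\Sigma(\mathcal V)=R-RW(W^TRW)^{-1}W^TR,\qquad \sigma(\mathcal V)=\|\Sigma(\mathcal V)\| . \tag{2}$$

If $x$ has covariance $R$, then $\Sigma(\mathcal V)$ is the error covariance of the best linear estimate of $x$ from $W^Tx$. It does not depend on the basis. We abbreviate $\sigma(\langle W\rangle)$ to $\sigma(W)$.

Lemma 4.1 will show that

$$\sigma_\infty(W_0)=\lim_{t\to\infty}\sigma(W(t))$$

exists. For an invariant subspace $\bar{\mathcal V}$, the number $\sigma(\bar{\mathcal V})$ is the largest eigenvalue of $R$ on $\bar{\mathcal V}^\perp$. By P2, $\sigma_\infty$ is thus *the largest eigenvalue that the flow misses*. It belongs to $\{\lambda_1,\dots,\lambda_{r+1}\}$, and it equals $\lambda_{r+1}$ exactly when $W_0$ succeeds.

The problem is to determine, for an $r$-dimensional $\mathcal V$, the set of outcomes

$$\mathcal O(\mathcal V)=\{\sigma_\infty(W_0): W_0\text{ is a basis of }\mathcal V\}. \tag{3}$$

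For the Oja flow $\dot W=RW-WW^TRW$, the corresponding set is a single point, because $\langle W(t)\rangle=e^{tR}\langle W_0\rangle$.

## III. ERROR COVARIANCE OF A SUBSPACE

The matrix (2) is a Schur complement, also known as a shorted operator [10]. Its first property below is classical.

*Lemma 3.1:* If the columns of $B$ form an orthonormal basis of $\mathcal V^\perp$, then

$$\Sigma(\mathcal V)=B(B^TSB)^{-1}B^T .$$

*Proof:* Both sides annihilate $W$ and map $SB$ to $B$. The matrix $[W,SB]$ is invertible because $B^TW=0$ and $B^TSB>0$. □

Hence the nonzero eigenvalues of $\Sigma(\mathcal V)$ are the reciprocals of the eigenvalues of the compression of $S$ to $\mathcal V^\perp$, with the same eigenvectors. In particular, $\sigma(\mathcal V)\le\lambda_1$, and

$$\sigma(\mathcal V)<\lambda\iff S-\lambda^{-1}I\text{ is positive definite on }\mathcal V^\perp . \tag{4}$$

Since $S-s_jI\le 0$ on $\langle U_j\rangle$, it follows that

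$$\sigma(W)<\lambda_j\implies \operatorname{rank}(W^TU_j)=j . \tag{5}$$

*Remark 3.1:* For a subspace $\mathcal H$, let $R_{\mathcal H}$ denote $\Sigma(\mathcal H)$ regarded as a positive definite operator on $\mathcal H^\perp$. Its inverse is the compression of $S$ to $\mathcal H^\perp$. For $\mathcal Y\subset\mathcal H^\perp$, the orthogonal complement of $\mathcal Y$ in $\mathcal H^\perp$ is $(\mathcal Y+\mathcal H)^\perp$. By Lemma 3.1, the value of $\sigma$ for $\mathcal Y$ relative to $R_{\mathcal H}$ equals $\sigma(\mathcal Y+\mathcal H)$.

From now on, $\dim\mathcal V=r$. Let $\beta_1\le\dots\le\beta_{n-r}$ be the eigenvalues of the compression of $S$ to $\mathcal V^\perp$, with orthonormal eigenvectors $b_k$. Define

$$c_k=Sb_k-\beta_kb_k\in\mathcal V,\qquad \delta(\mathcal V)=\sum_{k=1}^{n-r}(s_{r+k}-\beta_k).$$

Part ii) of the next lemma is a trace form of the Temple–Lehmann residual bounds; see [11, Ch. 10].

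*Lemma 3.2:*

i) $\delta\ge s_{r+1}-\beta_1\ge0$ and $\delta\ge(s_{r+1}-s_r)\sin^2\theta(\mathcal V)$.

ii) If $\sigma(\mathcal V)<\lambda_r$, then $\sum_k\|c_k\|^2/(\beta_k-s_r)\ge\delta$.

*Proof:* i) Cauchy interlacing gives $\beta_k\le s_{r+k}$, which proves the first claim. Let $P$ be the orthogonal projector onto $\mathcal V^\perp$, and put $\pi_i=\|Pu_i\|^2$. Then

$$\delta=\sum_{i>r}s_i(1-\pi_i)-\sum_{i\le r}s_i\pi_i,\qquad \sum_{i>r}(1-\pi_i)=\sum_{i\le r}\pi_i\ge\|PU_r\|^2=\sin^2\theta ,$$

which proves the second.

ii) Put $F=S-s_rI$ and $\Xi=\sum_k Fb_kb_k^TF/(\beta_k-s_r)\ge0$. For any $x$, the vector

$$x'=x-\sum_k\frac{b_k^TFx}{\beta_k-s_r}\,b_k$$

is $F$-orthogonal to $\mathcal V^\perp$. The form $F$ is positive definite on $\mathcal V^\perp$ and has only $n-r$ positive eigenvalues. Therefore $x^T(F-\Xi)x=x'^TFx'\le0$. This gives

$$\sum_k\Big(\beta_k-s_r+\frac{\|c_k\|^2}{\beta_k-s_r}\Big)=\operatorname{tr}\Xi\ge\sum_{i>r}u_i^T\Xi u_i\ge\sum_{i>r}(s_i-s_r),$$

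which is the claim. □

*Definition 3.1:* The subspace $\mathcal V$ is *blind* if some principal eigenvector of $R$ is orthogonal to it. It is *generic* if it is not blind and every eigenvector $b$ of $\Sigma(\mathcal V)$ with eigenvalue greater than $\lambda_r$ satisfies $u_i^Tb\ne0$ for $i=1,\dots,r$.

Blindness is the failure of the Hautus eigenvector test [12] at a principal eigenvalue. Almost every subspace is generic, as shown in Appendix B.

*Lemma 3.3:* Let $r\ge2$, and suppose that $\mathcal V$ is not blind. Then there is a nonzero $h\in\mathcal V$ such that $R_{\langle h\rangle}$ has exactly $r-1$ eigenvalues $\ge\lambda_r$, and no eigenvector belonging to them lies in $\mathcal V^\perp$.

*Proof:* Let $\beta\le s_r$ be an eigenvalue of the compression of $S$ to $\mathcal V^\perp$, with eigenspace $\mathcal E_\beta$. Put $\mathcal K_\beta=(S-\beta I)\mathcal E_\beta\subset\mathcal V$. Since $\mathcal V$ is not blind, $S-\beta I$ is injective on $\mathcal E_\beta$. Its quadratic form on $\mathcal E_\beta\oplus\mathcal K_\beta$ therefore has the matrix

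$$\begin{bmatrix}0&C\\ C^T&*\end{bmatrix}$$

with $C$ square and invertible. This matrix has $\dim\mathcal K_\beta$ negative eigenvalues, while $S-\beta I$ has at most $r-1$. Thus $\mathcal K_\beta\ne\mathcal V$.

Choose $h\in\mathcal V$ outside the finitely many $\mathcal K_\beta$ and outside $u_r^\perp$. Then $\mathbb R^n=h^\perp\oplus\langle u_r\rangle$, and $u_r$ is a null vector of $S-s_rI$. The compression of $S-s_rI$ to $h^\perp$ consequently has exactly $n-r$ positive eigenvalues. This is the first claim.

Suppose that $b\in\mathcal V^\perp$ is an eigenvector of $R_{\langle h\rangle}$ with eigenvalue $1/\beta\ge\lambda_r$. Then $(S-\beta I)b$ is a multiple of $h$, so $b\in\mathcal E_\beta$. The multiple is nonzero by injectivity. Hence $h\in\mathcal K_\beta$, a contradiction. □

## IV. NIC FLOW BASIS DEPENDENCE ANALYSIS

We begin with the evolution of the error covariance.

*Lemma 4.1:* Along every solution of (1) in $\mathcal D$, with $L=L(W(t))$,

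$$\dot\Sigma=-LL^T\Sigma-\Sigma LL^T . \tag{6}$$

Each ordered eigenvalue of $\Sigma$ is nonincreasing, and hence so is $\delta$. If $\sigma(W(t_1))=\sigma(W_0)$ for some $t_1>0$, then $\langle W_0\rangle^\perp$ contains an eigenvector of $R$ with eigenvalue $\sigma(W_0)$.

*Proof:* Differentiating (2) gives $\dot\Sigma=-\Sigma\dot WL^T-L\dot W^T\Sigma$. Since $\Sigma W=0$, we have $\Sigma\dot W=\Sigma L$, which yields (6). Thus

$$\Sigma(t)=\Psi(t)\Sigma(0)\Psi(t)^T,\qquad \dot\Psi=-LL^T\Psi,\quad\Psi(0)=I .$$

Because $\frac{d}{dt}\|\Psi v\|^2=-2\|L^T\Psi v\|^2$, the matrix $\Psi(t)$ is a contraction. The singular values of $\Psi(t)\Sigma(0)^{1/2}$ are therefore at most those of $\Sigma(0)^{1/2}$. Any time can serve as the initial time, so monotonicity follows.

In the case of equality, choose a unit vector $v$ with $\|\Psi(t_1)\Sigma(0)^{1/2}v\|^2=\sigma(W_0)$. Then $\Sigma(0)v=\sigma(W_0)v$, so $v\in\langle W_0\rangle^\perp$. Moreover, $\|\Psi(t)v\|$ is constant on $[0,t_1]$, so $L(W_0)^Tv=0$. Hence $W_0^TRv=0$, and (2) gives $Rv=\Sigma(0)v=\sigma(W_0)v$. □

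*Theorem 4.1:* If $\mathcal V$ is not blind, then

$$\mathcal O(\mathcal V)\subset\{\lambda_{r+1}\}\cup\{\lambda_j: j\le r,\ \lambda_j<\sigma(\mathcal V)\}.$$

Moreover, any trajectory that satisfies $\sigma(W(t))<\lambda_r$ at some time succeeds.

*Proof:* Lemma 4.1 gives $\sigma_\infty(W_0)\le\sigma(W(t))\le\sigma(W_0)$. If $\sigma_\infty(W_0)=\sigma(W_0)\ge\lambda_r$, the last part of that lemma shows that $\langle W_0\rangle$ is blind. □

To realize the outcomes that remain, we need a way to steer the flow through its initial basis. Very long columns barely turn, and meanwhile the other columns follow a smaller NIC flow.

*Lemma 4.2:* Let $[Y_0,H]\in\mathcal D$ with $H^TY_0=0$. Let $Y(t)$ be the NIC trajectory of $R_{\langle H\rangle}$ starting from $Y_0$, and let $W_\varepsilon(t)$ solve (1) from $[Y_0,H/\varepsilon]$. For each fixed $t$,

$$W_\varepsilon(t)\operatorname{diag}(I,\varepsilon e^tI)\to[Y(t),H]\qquad(\varepsilon\to0).$$

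The limit is continuous in $(Y_0,H)$, and the convergence is uniform on compact sets of such pairs.

*Proof:* For invertible $A$, we have $L(WA)=L(W)A^{-T}$. Hence $X=W_\varepsilon\operatorname{diag}(I,\varepsilon I)$ satisfies

$$\dot X=L(X)\operatorname{diag}(I,\varepsilon^2I)-X,\qquad X(0)=[Y_0,H]. \tag{7}$$

This equation is smooth on $\mathcal D$ and in $\varepsilon$, including at $\varepsilon=0$.

The first block of $L([Y,e^{-t}H])$ is the unique matrix $L_1$ with columns in $R\langle[Y,H]\rangle$ such that $Y^TL_1=I$ and $H^TL_1=0$. By (2), the matrix

$$\Sigma(\langle H\rangle)Y\,\big(Y^T\Sigma(\langle H\rangle)Y\big)^{-1}$$

has these properties. Therefore $[Y(t),e^{-t}H]$ solves (7) for $\varepsilon=0$, and it remains in $\mathcal D$ by P1. Continuous dependence on parameters and initial values completes the proof. □

*Theorem 4.2:* Some basis of $\mathcal V$ succeeds if and only if $\mathcal V$ is not blind.

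*Proof:* Necessity is P3. Sufficiency is proved by induction on $r$, for all $n$ and $R$. For $r=1$, it follows from Theorem 4.1 and $\sigma(\mathcal V)\le\lambda_1$.

For $r\ge2$, take $h$ from Lemma 3.3. The operator $R_{\langle h\rangle}$ has a gap after its first $r-1$ eigenvalues, and its $r$th eigenvalue is below $\lambda_r$. The subspace $\mathcal V\cap h^\perp$ is not blind for this operator. By induction, it has a basis $Y_0$ that succeeds for $R_{\langle h\rangle}$.

By Remark 3.1, $\sigma([Y(t),h])<\lambda_r$ at some finite time $t$. Lemma 4.2 gives $\sigma(W_\varepsilon(t))<\lambda_r$ for small $\varepsilon$. Theorem 4.1 now shows that the basis $[Y_0,h/\varepsilon]$ succeeds. □

The obstruction found in [2, Lemma 4.7] is thus the only one that survives every change of basis. For example, let $\lambda_1,\dots,\lambda_r$ be distinct and $n\ge2r-1$. The span of

$$u_1+\dots+u_r,\quad u_{r+1},\ \dots,\ u_{2r-1}$$

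has a successful basis, although $U_r^TW_0$ has rank one.

We next construct bases that miss a prescribed eigenvalue. The following lemma supplies the columns to be made long. Essential maps are defined in Appendix A.

*Lemma 4.3:* Suppose that $\mathcal V$ is not blind, $j\le r$, and $\lambda_{j+1}<\lambda_j<\sigma(\mathcal V)$. Let $p\ge1$ be the number of eigenvalues of $R$ greater than $\lambda_j$, and put $d=r-j+1$. There is a continuous family of matrices $H_\alpha$, $\alpha\in\mathbb R^d$, each with $r-p$ independent columns in $\mathcal V$, with the following properties.

i) $H_0^Tu_j=0$, and each $R_{\langle H_\alpha\rangle}$ has exactly $p$ eigenvalues greater than $\lambda_j$.

ii) Let $N_\alpha$ be an orthonormal basis of the corresponding invariant subspace, chosen continuously near $\alpha=0$, and let $A_\alpha=[N_\alpha,H_\alpha]$. Then $\sigma(A_0)=\lambda_j$, and $\sigma(A_\alpha)<\lambda_j$ for $\alpha\ne0$.

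iii) For all sufficiently small $\rho>0$, the map $\alpha\mapsto A_\alpha^TU_j$ is essential on the sphere $\|\alpha\|=\rho$.

*Proof:* Put $F=S-s_jI$ and $\mathcal E=\ker F=\langle[u_{p+1},\dots,u_j]\rangle$. The inertia of $F$ is $(p,\,j-p,\,n-j)$.

Since $\mathcal V$ is not blind, its orthogonal projection onto $\mathcal E$ is surjective. For $p<i\le j$, choose $v_i\in\mathcal V$ that projects to $u_i$. Write $V_1=[v_{p+1},\dots,v_{j-1}]$, which may be empty. The space $\mathcal V_0=\mathcal V\cap\mathcal E^\perp$ has dimension $r-j+p=p+d-1$.

We claim that $F^+$ is positive definite on a $d$-dimensional subspace of $\mathcal V_0$. Otherwise, $F^+\le0$ on a $p$-dimensional subspace of $\mathcal V_0$. Since $\sigma(\mathcal V)>\lambda_j$, there is $b\in\mathcal V^\perp$ with $b^TFb<0$. The vector $g=Fb\in\mathcal E^\perp$ satisfies

$$g^TF^+g<0,\qquad g^TF^+x=b^Tx=0\quad(x\in\mathcal V_0).$$

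Adjoining $g$ gives a $(p+1)$-dimensional subspace of $\mathcal E^\perp$ on which $F^+\le0$. This is impossible, since $F^+$ is positive definite on a subspace of codimension $p$ in $\mathcal E^\perp$.

We can therefore choose $Z$ with $d$ columns in $\mathcal V_0$ and $Z^TF^+Z=I$. Add vectors of $\mathcal E$ to the columns of $F^+Z$ to obtain a matrix $\Phi$ with

$$[V_1,v_j]^T\Phi=0,\qquad F\Phi=Z,\qquad Z^T\Phi=\Phi^TF\Phi=I . \tag{8}$$

Let $\mathcal Q=\langle[V_1,v_j,Z]\rangle^\perp$. Since $[V_1,v_j,Z]^T[u_{p+1},\dots,u_j,\Phi]=I$, we have

$$\mathbb R^n=\mathcal E\oplus\langle\Phi\rangle\oplus\mathcal Q .$$

By (8), this sum is $F$-orthogonal. Hence $F$ has inertia $(p,0,n-r-1)$ on $\mathcal Q$. Define

$$H_\alpha=[V_1,\ Z+v_j\alpha^T],\qquad b_\alpha=u_j-\Phi\alpha .$$

Then $H_0^Tu_j=0$ and $H_\alpha^Tb_\alpha=0$. Counting dimensions gives the $F$-orthogonal decomposition

$$\langle H_\alpha\rangle^\perp=\mathcal Q\oplus\langle b_\alpha\rangle,\qquad b_\alpha^TFb_\alpha=\|\alpha\|^2 .$$

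The compression of $F$ to $\langle H_\alpha\rangle^\perp$ thus has inertia $(p,0,n-r)$ for $\alpha\ne0$ and $(p,1,n-r-1)$ for $\alpha=0$. Its negative spectral subspace is $\langle N_\alpha\rangle$, which varies continuously. Its nonnegative spectral subspace is $\langle A_\alpha\rangle^\perp$. This proves i) and ii).

For iii), note that

$$Fb_\alpha=-Z\alpha=-(Z+v_j\alpha^T)\alpha+\|\alpha\|^2v_j .$$

Since $\langle N_\alpha\rangle$ is invariant under the compression of $F$,

$$(N_\alpha^TFN_\alpha)\,N_\alpha^Tb_\alpha=N_\alpha^TFb_\alpha=\|\alpha\|^2N_\alpha^Tv_j .$$

The matrix $N_\alpha^TFN_\alpha$ has a bounded inverse near $\alpha=0$. It follows that $A_\alpha^Tb_\alpha=O(\|\alpha\|^2)$, and therefore

$$A_\alpha^Tu_j=A_0^T\Phi\alpha+o(\|\alpha\|). \tag{9}$$

The $r\times r$ matrix $T=A_0^T[U_{j-1},\Phi]$ is invertible. To see this, suppose that $b=g+\Phi\eta$ is orthogonal to $\langle A_0\rangle$, where $g\in\langle U_{j-1}\rangle$. Then $b^TFb\ge0$ and $b^TF\Phi=b^TZ=0$, so

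$$0\ge g^TFg=b^TFb+\|\eta\|^2 .$$

Hence $\eta=0$ and $g\in\langle[u_{p+1},\dots,u_{j-1}]\rangle$. Now $V_1^Tg=V_1^Tb=0$ forces $g=0$.

By (9), uniformly over unit vectors $\omega\in\mathbb R^d$,

$$T^{-1}A_{\rho\omega}^TU_j\operatorname{diag}(I_{j-1},\rho^{-1})\to\begin{bmatrix}I_{j-1}&0\\0&\omega\end{bmatrix}\qquad(\rho\to0).$$

Lemma A.1 and the remarks preceding it give iii). □

The main result can now be stated.

*Theorem 4.3:* For every generic subspace $\mathcal V$, and hence for almost every $\mathcal V$,

$$\boxed{\ \mathcal O(\mathcal V)=\{\lambda_{r+1}\}\cup\{\lambda_j: j\le r,\ \lambda_j<\sigma(\mathcal V)\}.\ } \tag{10}$$

*Proof:* By Theorems 4.1 and 4.2, it remains to realize a given $\lambda_j<\sigma(\mathcal V)$ with $j\le r$. Take $j$ to be the last index of this eigenvalue, and use the notation of Lemma 4.3.

*Step 1: the reduced flow succeeds at $\alpha=0$.* We show that $\mathcal V\cap\langle H_0\rangle^\perp$ is not blind for the $p$-column flow of $R_{\langle H_0\rangle}$. If it were, there would be a nonzero $b\in\mathcal V^\perp$ and $\beta<s_j$ with

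$$(S-\beta I)b\in\langle H_0\rangle\subset\mathcal V\cap u_j^\perp .$$

Then $b$ would be an eigenvector of $\Sigma(\mathcal V)$ with eigenvalue $1/\beta>\lambda_r$, and $(s_j-\beta)u_j^Tb=0$. This contradicts genericity. By Theorem 4.2, some basis $Y_0$ of $\mathcal V\cap\langle H_0\rangle^\perp$ succeeds for $R_{\langle H_0\rangle}$.

*Step 2: nearby reduced flows succeed uniformly.* Let $Y^\alpha(t)$ be the NIC trajectory of $R_{\langle H_\alpha\rangle}$ starting from the orthogonal projection of $Y_0$ onto $\langle H_\alpha\rangle^\perp$. For small $\alpha$, the matrix $[Y^\alpha(0),H_\alpha]$ is a basis of $\mathcal V$.

Let $\mu_\alpha>\lambda_j$ be the $p$th eigenvalue of $R_{\langle H_\alpha\rangle}$. By Step 1, there is a time $t_0$ such that

$$\sigma([Y^\alpha(t_0),H_\alpha])<\mu_\alpha$$

at $\alpha=0$. By continuity, this holds on a closed ball $\mathcal B=\{\|\alpha\|\le\rho\}$. Take $\rho$ small enough for Lemma 4.3 iii) to apply. Theorem 4.1 and Remark 3.1 give $\langle Y^\alpha(t)\rangle\to\langle N_\alpha\rangle$ for every $\alpha\in\mathcal B$.

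The quantity $\delta$ of the reduced problem is continuous in $\alpha$ and decreases to zero in $t$. By Dini's theorem, it does so uniformly on $\mathcal B$. The eigenvalue gap of the reduced problem is bounded below on $\mathcal B$, so Lemma 3.2 i) shows that the subspaces converge uniformly. Consequently, $Q_\alpha(t)=N_\alpha^TY^\alpha(t)$ is invertible for large $t$, and

$$Y^\alpha(t)Q_\alpha(t)^{-1}\to N_\alpha\quad\text{uniformly on }\mathcal B .$$

*Step 3: passage to the full flow.* Let $W^\alpha(t)$ solve (1) from the basis $[Y^\alpha(0),H_\alpha/\varepsilon]$ of $\mathcal V$. Put

$$C_\alpha=\operatorname{diag}\big(Q_\alpha(t_1)^{-1},\ \varepsilon e^{t_1}I\big).$$

Choose first $t_1$ large and then $\varepsilon$ small. By Step 2 and Lemma 4.2, $W^\alpha(t_1)C_\alpha$ is as close to $A_\alpha$ as desired, uniformly on $\mathcal B$. By Lemma 4.3 and compactness, we can arrange the following:

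- a) $\sigma(W^\alpha(t_1))<\lambda_p$ on $\mathcal B$;
- b) $\sigma(W^\alpha(t_1))<\lambda_j$ on $\partial\mathcal B$;
- c) $\Gamma_{t_1}$ is essential on $\partial\mathcal B$, where $\Gamma_t(\alpha)=C_\alpha^TW^\alpha(t)^TU_j$.

*Step 4: one trajectory never crosses the level $\lambda_j$.* By b), Lemma 4.1, and (5), the matrix $\Gamma_t(\alpha)$ has rank $j$ for all $\alpha\in\partial\mathcal B$ and $t\ge t_1$. Thus $\Gamma_t$ is homotopic to $\Gamma_{t_1}$ on $\partial\mathcal B$ and remains essential. It must therefore lose rank somewhere in $\mathcal B$. By (5), the compact set

$$\mathcal B_t=\{\alpha\in\mathcal B:\sigma(W^\alpha(t))\ge\lambda_j\}$$

is nonempty for every $t\ge t_1$. These sets shrink as $t$ increases, so they have a common point $\alpha$. For this point, a) gives

$$\lambda_j\le\sigma_\infty(W^\alpha(0))<\lambda_p .$$

The only eigenvalue of $R$ in this interval is $\lambda_j$. □

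Step 4 is in the spirit of Ważewski's retraction principle [13, Ch. X]. The theorem says three things about a generic subspace.

1) Every component with eigenvalue at least $\sigma(\mathcal V)$ among the first $r$ is learned from every basis.
2) Each smaller principal eigenvalue is the first one missed from some basis.
3) All bases succeed if and only if
$$R-RW_0(W_0^TRW_0)^{-1}W_0^TR\le\lambda_rI .$$

For example, let $R=\operatorname{diag}(4,2,1)$ and $r=2$. The plane with normal $(1,1,1)^T$ has $\sigma=12/7$, so all its bases succeed. The plane with normal $(2,1,1)^T$ has $\sigma=12/5$. Some of its bases lead to $\langle[u_1,u_2]\rangle$ and others to $\langle[u_1,u_3]\rangle$. Both planes satisfy the rank condition of the Oja flow.

Theorem 4.3 also determines how close to the principal subspace one must start in order to be sure of reaching it.

*Corollary 4.1:* For every $R$ and $r$ as in Section II, the number $\theta_*=\inf\{\theta(\langle W_0\rangle):W_0\text{ fails}\}$ is given by

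$$\sin^2\theta_*=\frac{\lambda_1(\lambda_r-\lambda_{r+1})}{\lambda_r(\lambda_1-\lambda_{r+1})}. \tag{11}$$

*Proof:* Let $\vartheta\in(0,\pi/2]$ be the angle specified by (11). Equivalently, $s_1\sin^2\vartheta+s_{r+1}\cos^2\vartheta=s_r$.

Suppose that $\theta=\theta(\mathcal V)<\vartheta$. Every unit $b\in\mathcal V^\perp$ has $\|U_r^Tb\|\le\sin\theta$, so

$$b^TSb\ge s_1\sin^2\theta+s_{r+1}\cos^2\theta>s_r .$$

By (4) and Theorem 4.1, all bases of $\mathcal V$ succeed. Hence $\theta_*\ge\vartheta$. If $\vartheta=\pi/2$, any blind subspace gives equality.

Otherwise, take $\vartheta<\varphi<\pi/2$ and consider the span of

$$\cos\varphi\,u_1+\sin\varphi\,u_{r+1},\quad u_2,\ \dots,\ u_r .$$

Its angle is $\varphi$. Its orthogonal complement contains $b=-\sin\varphi\,u_1+\cos\varphi\,u_{r+1}$, and $b^TSb<s_r$. Thus $\sigma>\lambda_r$ for this subspace and for all nearby ones. Generic subspaces are dense, and by Theorem 4.3 the nearby generic ones have failing bases. Therefore $\theta_*\le\varphi$. Letting $\varphi$ decrease to $\vartheta$ completes the proof. □

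The radius equals the Oja value $90^\circ$ only when $\lambda_1=\lambda_r$. For $R=\operatorname{diag}(2,1.01,1)$ and $r=2$, it is about $8.1^\circ$. The next result shows that so small a radius is caused by the basis.

*Proposition 4.1:* If $W_0^TW_0=I$ and $\theta(\langle W_0\rangle)<60^\circ$, then $W_0$ succeeds, whatever the spectrum.

*Proof:* Scaling $R$ does not change (1), so assume $\lambda_r\ge1\ge\lambda_{r+1}$. By P1, $W^TW=I$ for all $t$. Let $W_2=[u_{r+1},\dots,u_n]^TW$ and $x=\sin^2\theta=\|W_2\|^2$. Split $M=W^TRW=M_1+M_2$ into the contributions of the first $r$ and the last $n-r$ eigenvectors. Then $M_1\ge(1-x)I$ and $0\le M_2\le xI$.

The right derivative of $x$ is $2(v^TM_2M^{-1}v-x)$ for some unit top eigenvector $v$ of $W_2^TW_2$. It vanishes if $x=0$. For $x>0$, write

$$M^{-1}v=v+\eta,\qquad M_2M^{-1}v=x(v+\xi),$$

so that the derivative is $2x\,v^T\xi$. Evaluating $M_2^2\le xM_2$ and $M_1\ge(1-x)I$ at $M^{-1}v$ gives

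$$(v+\xi)^T(\eta-\xi)\ge0,\qquad -(v+\eta)^T\big(x\xi+(1-x)\eta\big)\ge0 .$$

Adding $1-x$ times the first inequality to the second yields

$$v^T\xi\le(1-2x)\,\xi^T\eta-(1-x)\big(\|\xi\|^2+\|\eta\|^2\big).$$

The right side is nonpositive for $x\le3/4$. Hence $\theta$ never increases. The only invariant subspace with $\theta<90^\circ$ is $\langle U_r\rangle$, so P2 completes the proof. □

This estimate was suggested by the known fact that a product of two firmly nonexpansive maps is $2/3$-averaged [14].

Finally, below the threshold $\lambda_r$, poor conditioning of the basis cannot delay convergence.

*Theorem 4.4:* Let $\sigma(\mathcal V)<\lambda_r$ and $\gamma=1-\lambda_{r+1}/\lambda_r$. There is a constant $K$, depending only on $R$ and $\mathcal V$, such that every basis of $\mathcal V$ with $\|W_0\|\le1$ satisfies

$$\sin\theta(\langle W(t)\rangle)\le Ke^{-\gamma t},\qquad t\ge0 .$$

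The exponent cannot be improved in general.

*Proof:* Put $G=W^TW$ and $P=I-WG^{-1}W^T$. Then

$$\dot P=-PLG^{-1}W^T-WG^{-1}L^TP .$$

Use the notation of Lemma 3.2 for $\langle W(t)\rangle$, and write $c_k=Wy_k$. Then $G^{-1}W^TSb_k=y_k$. From $L^TSb_k=0$ and $L^TW=I$, we also get $L^Tb_k=-y_k/\beta_k$. Hence

$$\dot\delta=-\operatorname{tr}(S\dot P)=2\sum_kb_k^TLG^{-1}W^TSb_k=-2\sum_k\frac{\|y_k\|^2}{\beta_k}.$$

By P1, $\|W(t)\|\le1$, so $\|y_k\|\ge\|c_k\|$. Lemma 3.2 ii) now gives

$$\dot\delta\le-2\big(1-\sigma(W(t))/\lambda_r\big)\,\delta. \tag{12}$$

With $\gamma_0=1-\sigma(\mathcal V)/\lambda_r>0$, this implies $\delta(t)\le\delta(0)e^{-2\gamma_0t}$. By Lemma 3.2 i),

$$\sigma-\lambda_{r+1}=\sigma\lambda_{r+1}(s_{r+1}-\beta_1)\le\lambda_r\lambda_{r+1}\delta .$$

Substitution into (12) gives $\dot\delta\le-2(\gamma-\lambda_{r+1}\delta)\delta$. Integrating with the first bound on $\delta$, we obtain

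$$\delta(t)\le\delta(0)\exp\big(\lambda_{r+1}\delta(0)/\gamma_0\big)\,e^{-2\gamma t}.$$

The stated bound follows from Lemma 3.2 i).

For sharpness, consider the solution $W=[U_{r-1},\ \cos\theta\,u_r+\sin\theta\,u_{r+1}]$ with $0<\theta(0)<\pi/2$. It satisfies

$$\dot\theta=-\frac{(\lambda_r-\lambda_{r+1})\sin\theta\cos\theta}{\lambda_r\cos^2\theta+\lambda_{r+1}\sin^2\theta}=-\gamma\theta+O(\theta^3).$$

Thus its decay rate is exactly $\gamma$. □

## V. DISCUSSIONS AND CONCLUSIONS

The outcome of the NIC flow is not a function of the initial subspace. Nevertheless, the range of outcomes can be read from a single eigenvalue computation. Compared with [2], the analysis adds the following.

i) The subspaces that admit a successful basis are characterized without exception.

ii) For almost every subspace, all possible values of the largest missed eigenvalue are given by (10). In particular, the interior of the set of subspaces whose bases all succeed lies in $\{\sigma\le\lambda_r\}$ and contains $\{\sigma<\lambda_r\}$.

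iii) The angular radius of the convergence domain is given exactly by (11).

iv) The sharp exponential rate holds uniformly over all bases of norm at most one when $\sigma<\lambda_r$.

As a by-product, the examples after Theorems 4.2 and 4.3 show that the rank condition conjectured in [2] is neither necessary nor sufficient. When $\lambda_1>\lambda_r$, no other condition on the column space can replace it, since a set of subspaces of positive measure has both successful and failing bases.

The failing bases lie in stable sets of saddle points, so these are worst-case results. By continuity, however, nearby bases stay away from the principal subspace for arbitrarily long times. Two matters are not decided here: whether equality in (10) holds for a given subspace that is neither blind nor generic, and the best angle in Proposition 4.1.

## APPENDIX

### A. Essential Maps

Let $\mathcal F$ be the open set of real $r\times j$ matrices of rank $j$, and let $d=r-j+1$. A continuous map from a sphere centered at the origin of $\mathbb R^d$ into $\mathcal F$ is *essential* if it has no continuous extension to the closed ball with values in $\mathcal F$.

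This property is preserved by homotopy in $\mathcal F$, and hence by sufficiently small uniform perturbations. It is also preserved by multiplication on either side by a constant invertible matrix.

*Lemma A.1 [15, Sec. 25.6]:* The map

$$\omega\mapsto\begin{bmatrix}I_{j-1}&0\\0&\omega\end{bmatrix},\qquad\omega\in\mathbb R^d,\quad\|\omega\|=1,$$

is essential.

For $j=r$, the two values of this map have determinants of opposite sign. For $j<r$, Gram–Schmidt orthogonalization retracts $\mathcal F$ onto the Stiefel manifold of orthonormal $j$-frames in $\mathbb R^r$. The cited theorem states that the $(r-j)$th homotopy group of this manifold is $\mathbb Z$ or $\mathbb Z/2$, and that the displayed map generates it.

### B. Generic Subspaces

*Lemma A.2:* The nongeneric subspaces form a null set in the Grassmann manifold of $r$-dimensional subspaces of $\mathbb R^n$.

*Proof:* Blind subspaces satisfy $\det(U_r^TW)=0$, so they form a null set.

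Suppose that $\mathcal V$ is neither blind nor generic. For some $i\le r$, there is then a unit vector $b\perp u_i$ such that

$$b\in\mathcal V^\perp,\qquad 0\ne c(b):=Sb-(b^TSb)b\in\mathcal V .$$

Here $b$ ranges over an open subset of a sphere of dimension $n-2$. Given $b$, the subspace $\mathcal V$ is determined by an $(r-1)$-dimensional subspace of $\langle[b,c(b)]\rangle^\perp$. For each $i$, the pairs $(b,\mathcal V)$ satisfying the displayed conditions therefore form a smooth manifold of dimension

$$(n-2)+(r-1)(n-r-1)=r(n-r)-1 .$$

Its image in the Grassmann manifold, which has dimension $r(n-r)$, is a null set. □
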